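# Sup-norm regression at high smoothness: the exact price of the endpoints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider estimation, in the uniform norm on $[0,1]$, of a regression function observed at $n$ equidistant points in Gaussian noise. Our interest is in very smooth functions. Either the Hölder exponent $\beta$ grows with $n$, or the function lies in a fixed class of infinitely differentiable functions. The class is known, and its radius $L$ and the noise level $\sigma$ are fixed (see Section 2).

For fixed $\beta$ the optimal rate $\Phi_n=(\log n/n)^{\beta/(2\beta+1)}$ goes back to Ibragimov and Hasminskii [9] and Stone [16]. Korostelev [12] and Donoho [3] found the exact constant, which comes from an extremal problem on the whole line. Oudshoorn [14] attained the rate with a wavelet estimator continued by Taylor polynomials near $0$ and $1$. For fixed $\beta$, therefore, the endpoints cost nothing.

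Smoothness growing with $n$ was studied by Zhu [18], for integrated squared error and up to constants. For analytic functions, Golubev, Levit and Tsybakov [6] found the exact sup-norm risk when there are observations on the whole line. Ibragimov [8] found the rates on an interval, where the endpoints do matter.

We determine how far the endpoints remain free, and what they cost afterwards. Suppose that $\beta=\beta_n\to\infty$ and $\beta=o(\sqrt n)$. We prove that the minimax error behaves like
$$\max\{a_n,\ b_nS_1,\ b_nS_2\},\qquad a_n\sim\frac{\sigma\,\Phi_n}{\sqrt{\pi\beta}}.$$
Here $a_n$ comes from the interior, and $S_1,S_2$ are independent suprema of a Gaussian process with Bessel covariance, one for each endpoint. The scale $b_n$ is defined by an eigenvalue count. It has elementary asymptotics except when $\beta$ and $n^{1/(2\beta+1)}$ are of the same order.

The transition occurs at $\beta\asymp\sqrt{\log n}$. Below it, the lower and upper constants of [14] can both be replaced by $(1+o(1))\sigma/\sqrt{\pi\beta}$. Above it, every estimator, whatever its boundary rule, misses the order of $a_n$. For the fixed classes $\{f:\sup|f^{(l)}|\le Le^{cl^p}\text{ for all }l\}$, with $c>0$ and $p>1$, we prove a law of the same form, with the transition at $p=2$.

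The lower bound is stated in Section 2 and proved in Section 5.1. It combines Korostelev's argument with disjoint bumps, also used in [14], with a Gaussian prior at the endpoints. An estimator attaining it is given in Section 4. Both rest on Section 3, where we show that Kolmogorov's eigenfunctions of high order have a Bessel limit at the endpoints, uniformly in the number of eigenfunctions used.

## 2 Definitions and the model

We observe
$$y_i=f(\tfrac in)+\xi_i,\qquad i=1,\dots,n,\tag{2.1}$$
with independent $\xi_i\sim\mathcal N(0,\sigma^2)$. We write $\|\cdot\|$ for the sup-norm on $[0,1]$, and $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. The function $f$ belongs to $\mathcal F_n=\{f:\|f\|_*\le L\}$. We treat two cases, and attach to each an order $r_n$ and a frequency $\tau_n$.

**Case (H).** Let $\beta=\beta_n\to\infty$ with $\beta=o(\sqrt n)$. Write $\beta=m+\alpha$, with $m$ an integer and $0<\alpha\le1$. The class is that of [14]:
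$$\|f\|_*=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha}+\|f\|,\qquad r_n=m,\qquad \tau_n=\Big(\frac n{\log n}\Big)^{\frac1{2\beta+1}}.$$
Thus $1/\tau_n$ is the bandwidth used in [14].

**Case (S).** Fix $c>0$ and $p>1$, and put
$$\|f\|_*=\sup_{l\ge0}e^{-cl^p}\|f^{(l)}\|,\qquad \tau_n=\min_{l\ge0}\Big(e^{2cl^p}\frac n{\log n}\Big)^{\frac1{2l+1}},$$
where $l$ runs over the integers. Let $r_n$ be a minimizing $l$.

In both cases let $\Phi_n=(\tau_n\log n/n)^{1/2}$. In case (H) this agrees with Section 1.

For an integer $r\ge2$, let $0=\omega_0=\dots=\omega_{r-1}<\omega_r\le\omega_{r+1}\le\cdots$ be defined by Kolmogorov's eigenvalue problem [11]:
$$(-1)^ru^{(2r)}=\omega^{2r}u,\qquad u^{(l)}(0)=u^{(l)}(1)=0\quad(r\le l<2r).\tag{2.2}$$
Put
$$N_r(\tau)=\#\{j:\omega_j\le\tau\},\qquad H_r(\tau)=r\,(2N_r(\tau)-r).$$
By (3.2) below, $H_r(\tau)=r^2$ for $\tau<r/e$, and $H_r(\tau)\sim2r\tau/\pi$ as $\tau/r\to\infty$.

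With $B$ a Brownian motion and $J_0$ the Bessel function, let
$$G(t)=\int_0^1J_0(2\sqrt{tu})\,dB(u),\qquad S=\sup_{t\ge0}|G(t)|.$$
Up to scaling, the covariance of $G$ is the Bessel kernel of random matrix theory [17]. Proposition 3.4 shows that $S$ has finite moments of all orders. Let $S_1,S_2$ be independent copies of $S$, and define
$$a_n=\sigma\Big(\frac{2\tau_n\log\tau_n}{\pi n}\Big)^{1/2},\qquad b_n=\sigma\Big(\frac{H_{r_n}(\tau_n)}n\Big)^{1/2},\qquad s_n=\max(a_n,b_n).$$

A *loss function* is a continuous nondecreasing $w:[0,\infty)\to[0,\infty)$ of at most polynomial growth. The risk of an estimator $f_n$ is $R(f_n,f)=\mathbf E_f\,w(\|f_n-f\|/s_n)$.

**Definition 2.1** Let $M_n$ be nonnegative random variables.

- a) $M_n$ is a *lower error law* if, for every loss function,
$$\liminf_{n\to\infty}\Big(\inf_{f_n}\sup_{f\in\mathcal F_n}R(f_n,f)-\mathbf E\,w(M_n/s_n)\Big)\ge0.$$
- b) Estimators $f_n$ *attain* $M_n$ if, for every loss function,
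$$\limsup_{n\to\infty}\Big(\sup_{f\in\mathcal F_n}R(f_n,f)-\mathbf E\,w(M_n/s_n)\Big)\le0.$$
- c) A lower error law which is attained is called *optimal*.

**Theorem 2.2** *In cases (H) and (S), $M_n=\max\{a_n,b_nS_1,b_nS_2\}$ is a lower error law.*

**Remark.** The restriction $\beta=o(\sqrt n)$ is necessary for uniform consistency (see Section 5.3).

## 3 Kolmogorov's eigenfunctions

In this section $r\ge2$, $\tau\ge1$, $N=N_r(\tau)$ and $H=H_r(\tau)$. Constants $C$ are absolute.

We begin with classical facts. Let $W^r$ be the $L^2$ Sobolev space on $(0,1)$. Let $W_0^r$ consist of those elements whose derivatives of order less than $r$ vanish at both ends. The eigenfunctions $u_j$ of (2.2) form an orthonormal basis of $L^2$, and
$$\langle u_j^{(r)},g^{(r)}\rangle=\omega_j^{2r}\langle u_j,g\rangle\qquad(g\in W^r).$$
For $j<r$ we take the normalized Legendre polynomials. Signs are chosen so that $z_j:=u_j(0)\ge0$. Put
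$$E=E_r(\tau)=\operatorname{span}\{u_j:j<N\},\qquad K(x,y)=\sum_{j<N}u_j(x)u_j(y).$$
The space $E$ is invariant under $x\mapsto1-x$.

The functions $v_j=\omega_j^{-r}u_j^{(r)}$, $j\ge r$, form another orthonormal basis. They lie in $W_0^r$ and satisfy $v_j^{(r)}=(-1)^r\omega_j^ru_j$. Hence they are the eigenfunctions of the form $\|v^{(r)}\|_2^2$ on $W_0^r$, with eigenvalues $\omega_j^{2r}$. Let $v\in\operatorname{span}\{v_j:r\le j<N\}$ and $g\in E$. Hölder's inequality, applied to the Fourier transform of $v$ extended by zero, gives
$$\|v^{(l)}\|_2\le\tau^l\|v\|_2\quad(0\le l\le r),\qquad\text{hence}\qquad\|g^{(l)}\|_2\le\tau^l\|g\|_2\quad(r\le l\le2r).\tag{3.1}$$

The periodic Sobolev space lies between $W_0^r$ and $W^r$, so the min-max principle gives $\omega_j\le2\pi\lceil j/2\rceil\le\omega_{j+r}$. Taylor's formula gives $\|v\|_2\le\|v^{(r)}\|_2/r!$ on $W_0^r$. Therefore
$$\max\Big(r,\frac\tau\pi-1\Big)\le N\le\frac\tau\pi+r+1,\qquad\omega_r\ge\frac re,\qquad N_{r+1}(\tau)\le N_r(\tau)+1.\tag{3.2}$$
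The last inequality follows from min-max and (3.1) for order $r+1$. Sharper eigenvalue estimates are in [1] and [2]. We shall often use that $rN\le H\le2rN$ and $\tau\le CN$, and that on any interval $I$
$$\sup_Ig^2\le|I|^{-1}\|g\|_{L^2(I)}^2+2\|g\|_{L^2(I)}\|g'\|_{L^2(I)}.\tag{3.3}$$

Let $Dg=(1-x)g'$. Let $V$ be the operator on $E$ given by
$$Vu_k=\tfrac12z_k^2u_k+z_k\sum_{j<k}z_ju_j.$$
Part (a) below is an identity of Rellich type [15]. Part (c), which says that $D$ is almost triangular, is in the spirit of Livšic's triangular model (see [5]).

**Proposition 3.1**

*(a) $z_j^2=\min(2j+1,2r)$. In particular $K(0,0)=H$.*

*(b) $\omega_{k+1}-\omega_k\ge\frac12$ for $k\ge r$.*

*(c) $\|Dg+Vg\|_2\le2\tau\|g\|_2$ for $g\in E$.*

*(d) $\|g'\|_2\le CH\|g\|_2$ and $\|g\|\le C\sqrt H\|g\|_2$ for $g\in E$.*

**Proof.** Put $D_{jk}=\langle Du_k,u_j\rangle$ and $Q_{jk}=\langle Dv_k,v_j\rangle$. Integration by parts gives
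$$D_{jk}+D_{kj}=\delta_{jk}-z_jz_k,\qquad Q_{jk}+Q_{kj}=\delta_{jk}.\tag{3.4}$$
For $k<r$, the function $Du_k+ku_k$ is a polynomial of degree less than $k$. So $D_{kk}=-k$, and $D_{jk}=0$ for $j>k$. For $j,k\ge r$, the identity $(Dg)^{(r)}=Dg^{(r)}-rg^{(r)}$ and the eigenvalue equation give
$$D_{jk}=(\omega_k/\omega_j)^r(Q_{jk}-r\delta_{jk}).\tag{3.5}$$
In particular $D_{kk}=\frac12-r$ for $k\ge r$. The diagonal of (3.4) now yields (a).

For (b), take $j=k+1$ in (3.4) and (3.5). Since $|Q_{jk}|\le\|v_k'\|_2\le\omega_k$,
$$2r=z_jz_k\le2\omega_k\sinh\big(r\log(\omega_{k+1}/\omega_k)\big).$$
We have $r/\omega_k\le e$, and $\operatorname{arsinh}y\ge y/2$ on $[0,e]$. Thus $\log(\omega_{k+1}/\omega_k)\ge1/(2\omega_k)$, which implies (b).

For (c), the formulas above show that for $j,k<N$
$$\langle(D+V)u_k,u_j\rangle=\begin{cases}\frac12\delta_{jk},&\min(j,k)<r,\\[2pt] e^{-r|\log\omega_j-\log\omega_k|}\,Q_{jk},&j,k\ge r.\end{cases}$$
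If $X$ is standard Cauchy, then $e^{-|y|}=\mathbf Ee^{iXy}$. So the second block is an average of unitary conjugates of $(Q_{jk})_{r\le j,k<N}$, whose norm is at most $\tau$ by (3.1). The component of $Dg+Vg$ in $E$ therefore has norm at most $\tau\|g\|_2$.

The component orthogonal to $E$ equals that of $Dg+rg$. Its norm is at most
$$\tau^{-r}\|(Dg+rg)^{(r)}\|_2=\tau^{-r}\|Dg^{(r)}\|_2\le\tau\|g\|_2.$$
This proves (c).

The Hilbert–Schmidt norm of $V$ is at most $H$, so $\|(1-x)g'\|_2\le CH\|g\|_2$. By reflection the same holds for $xg'$. Adding the two bounds and using (3.3) gives (d). □

**Proposition 3.2**

*(a) $K(x,x)\le CH\big(r^{-1}+(Hx)^{-1/2}\big)$ for $0<x\le\frac12$.*

*(b) $K(x,x)\le(1+Cr^{-1/2})(\tau+Cr)/\pi$ for $\frac14\le x\le\frac34$.*

**Proof.** We must bound $g(x)^2$ for $g\in E$ with $\|g\|_2=1$. Let $I=[x_0,x_1]\subset[0,1]$ contain $x$ in its interior. Expand $g=\sum g_jq_j$ in the orthonormal Legendre polynomials of $I$. The sharpened Bernstein inequality [13] states that
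$$q_j(x)^2\le\mu^2:=\frac2\pi\big((x-x_0)(x_1-x)\big)^{-1/2}.$$
The orthogonality of the derivatives of Legendre polynomials gives
$$\sum_{j\ge r}\frac{(j+r)!}{(j-r)!}g_j^2=\int_I\big((y-x_0)(x_1-y)\big)^rg^{(r)}(y)^2\,dy\le k^{2r},\qquad k:=\lceil\tau|I|/2\rceil.$$
The factorial ratio is at least $(j-r+1)^{2r}$. By Cauchy–Schwarz,
$$\sum_{j\ge r+k}|g_j|\le k^r\Big(\sum_{i>k}i^{-2r}\Big)^{1/2}\le\sqrt{k/r}.$$
Hence $|g(x)|\le\mu(\sqrt\nu+\sqrt{k/r})$, where $\nu$ counts the $j<r+k$ with $q_j(x)\ne0$.

For (a), take $I=[0,\max(2x,r/N)]$. Then $r+k\le CN|I|$ and $\mu^2\le C(x|I|)^{-1/2}$. So $g(x)^2\le C(N+\sqrt{rN/x})$, as required.

For (b), take $I=[x-\frac14,x+\frac14]$. Then $\mu^2=8/\pi$ and $k\le\tau/4+1$. The polynomials of odd degree vanish at $x$, so $\nu\le(r+k+1)/2$. □

**Proposition 3.3** *Let $\beta=r-1+\alpha$ with $0<\alpha\le1$. If $f^{(r-1)}$ is $\alpha$-Hölder with constant $\Lambda$, then*
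$$\inf_{g\in E}\|f-g\|\le C\Lambda\sqrt{r(r+\tau)}\,\tau^{-\beta}.$$

**Proof.** For $j\ge r$, integration by parts gives
$$d_j:=\langle f,u_j\rangle=-\omega_j^{-r}\langle f^{(r-1)},v_j'\rangle.$$
Let $s\ge1$. Extend $f^{(r-1)}$ by its endpoint values, and let $\varphi$ be its moving average over intervals of length $1/s$. Then $\|f^{(r-1)}-\varphi\|\le\Lambda s^{-\alpha}$ and $\|\varphi'\|\le\Lambda s^{1-\alpha}$. For a unit vector $v$ in $\operatorname{span}\{v_j:\omega_j\le s\}$, (3.1) gives
$$|\langle f^{(r-1)},v'\rangle|\le|\langle f^{(r-1)}-\varphi,v'\rangle|+|\langle\varphi',v\rangle|\le2\Lambda s^{1-\alpha}.$$
Thus $\sum_{\omega_j\le s}\omega_j^{2r}d_j^2\le4\Lambda^2s^{2-2\alpha}$.

It follows that the block $\sum_{s/2<\omega_j\le s}d_ju_j$ has $L^2$ norm at most $4\Lambda(s/2)^{-\beta}$. By Proposition 3.1(d), its sup-norm is at most $C\Lambda\sqrt{r(r+s)}\,(s/2)^{-\beta}$. Sum over $s=2\tau,4\tau,\dots$, using $\beta>1$. □

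We use three standard facts about centred Gaussian processes (see [4, Chapter 2]).

- *Anderson's inequality.* Shifting a centred Gaussian vector does not increase the probability of a symmetric convex set. Consequently, enlarging the covariance stochastically enlarges every seminorm.
- *Dudley's bound.* If all standard deviations are at most $\delta$, and $\mathcal N(\eta)$ are the covering numbers in the canonical metric, then $\mathbf E\sup|Y|\le C\int_0^\delta\sqrt{\log(2\mathcal N(\eta))}\,d\eta$.
- *Concentration.* Under the same condition, $\mathbf P\{\sup|Y|>\mathbf E\sup|Y|+\delta y\}\le e^{-y^2/2}$ for $y\ge0$.

Let $Z=\sum_{j<N}\zeta_ju_j$, with independent standard normal $\zeta_j$, and let $x_t=1-e^{-t/H}$.

**Proposition 3.4** *Let $r\to\infty$, with $\tau\ge1$ varying arbitrarily.*

*(a) The processes $H^{-1/2}Z(x_t)$ and $H^{-1/2}Z(1-x_t)$ converge jointly in law, in $C[0,T]$ for every $T$, to two independent copies of $G$.*

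*(b) If also $\tau\le r^2$, then in law*
$$H^{-1/2}\Big(\sup_{[0,\frac12]}|Z|,\ \sup_{[\frac12,1]}|Z|,\ \sup_{[\frac14,\frac34]}|Z|\Big)\to(S_1,S_2,0),$$
*and every moment of $H^{-1/2}\|Z\|$ stays bounded.*

**Proof.** Divide $[0,1]$ into consecutive intervals of lengths $z_j^2/H$, $j<N$. These lengths are at most $2/r$. Let $e_j$ be their indicators, normalized in $L^2$, and define
$$U\varphi=\sum_{j<N}\langle\varphi,e_j\rangle u_j,\qquad(A\varphi)(u)=\int_u^1\varphi.$$
Then $U^*$ is an isometry on $E$. A direct computation gives
$$V=H\,UAU^*,\qquad(U\varphi)(0)=\sqrt H\langle\varphi,1\rangle.$$
The function $\varphi-U^*U\varphi$ has mean zero on each interval of the partition, so $\|A(\varphi-U^*U\varphi)\|_2\le(2/r)\|\varphi\|_2$. With Proposition 3.1(c) this gives
$$\|(H^{-1}DU+UA)\varphi\|_2\le Cr^{-1}\|\varphi\|_2.\tag{3.6}$$

Put $(P_tg)(x)=g(1-(1-x)e^{-t/H})$. Then $\frac d{dt}P_tg=H^{-1}P_tDg$ and $\|P_tg\|_2\le e^{t/(2H)}\|g\|_2$. For $t\le T$ and $\|\varphi\|_2\le1$, consider
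$$\Delta:=P_tU\varphi-Ue^{-tA}\varphi=\int_0^tP_s(H^{-1}DU+UA)e^{-(t-s)A}\varphi\,ds.$$
By (3.6), $\|\Delta\|_2\le C_T/r$. Proposition 3.1(d), applied to $U\varphi$ and $Ue^{-tA}\varphi$, gives $\|\Delta'\|_2\le C_TH$. So (3.3) gives $\Delta(0)^2\le C_TH/r$. In other words,
$$\big|H^{-1/2}(U\varphi)(x_t)-\langle\varphi,\kappa_t\rangle\big|\le C_Tr^{-1/2},$$
where
$$\kappa_t(u)=(e^{-tA^*}1)(u)=\sum_{k\ge0}\frac{(-tu)^k}{k!^2}=J_0(2\sqrt{tu}).$$

Let $k_t=H^{-1/2}K(x_t,\cdot)$. We have shown that $U^*k_t\to\kappa_t$ in $L^2$, uniformly for $t\le T$. Hence, locally uniformly,
$$H^{-1}K(x_s,x_t)=\langle k_s,k_t\rangle\to\langle\kappa_s,\kappa_t\rangle=\mathbf E\,G(s)G(t).$$

Next we separate the two ends. For fixed $s$,
$$\int_0^{x_T}k_s^2=\int_0^T\langle k_s,k_t\rangle^2e^{-t/H}dt\to\int_0^T\langle\kappa_s,\kappa_t\rangle^2dt.$$
The Hankel transform with kernel $J_0(2\sqrt{tu})$ is an isometry of $L^2(0,\infty)$. So, as $T\to\infty$, the last integral increases to $\|\kappa_s\|_2^2=\lim\|k_s\|_2^2$. Therefore $\int_{1/2}^1k_s^2\to0$. By (3.3) and Proposition 3.1(d), $\sup_{[1/2,1]}k_s^2=o(H)$, and so $H^{-1}K(x_s,1-x_t)\to0$.

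By reflection, all covariances in (a) converge. Tightness follows from Kolmogorov's criterion, since Proposition 3.1(d) gives
$$\mathbf E(Z(x)-Z(y))^2\le CH^2|x-y|.\tag{3.7}$$

For (b), consider $H^{-1/2}Z$ on $[s/H,2s/H]\cap[0,\frac12]$, with $s\ge2$. Its standard deviation is at most $C(s^{-1/4}+r^{-1/2})$ by Proposition 3.2(a). Its covering numbers are at most $1+Cs/\eta^2$ by (3.7). By Dudley's bound, the expected supremum of its absolute value is at most
$$C(s^{-1/4}+r^{-1/2})\sqrt{\log s}.$$
Sum over dyadic $s$, and use $H\le Cr^3$. For fixed $T\ge4$ and large $r$ we obtain
$$\mathbf E\sup_{[x_T,1/2]}H^{-1/2}|Z|\le CT^{-1/5}+Cr^{-1/2}(\log r)^{3/2}.$$
The same holds at the other end. Together with (a), on letting $T\to\infty$, this proves that $S$ is finite and gives the stated convergence. Dudley's bound on $[0,x_4]$ shows in addition that $\mathbf EH^{-1/2}\|Z\|$ is bounded. Since $K(x,x)\le CH$, concentration bounds all moments. □

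## 4 The estimator and main theorems

Let $\rho=r_n+1$ in case (H) and $\rho=r_n$ in case (S). Put
$$\theta=(1+r_n^{-1/2})\tau_n,\qquad\ell=1/\lceil\theta/\rho^2\rceil.$$
Cover $[0,1]$ by the windows
$$I_i=[i\ell/2,\ i\ell/2+\ell],\qquad i=0,\dots,2/\ell-2.$$
On $I_i$, fit a function
$$x\mapsto g(x/\ell-i/2),\qquad g\in E_\rho(\theta\ell),\tag{4.1}$$
by least squares to the observations in $I_i$, omitting its left endpoint. The fit is unique for large $n$, by (5.2) below.

The estimator $f_n^*$ equals this fit on the central half of $I_i$. On $[0,\ell/4]$ and $[1-\ell/4,1]$ it equals the first and the last fit. Either value may be used where two pieces meet. The estimator is linear and does not depend on $L$ or $\sigma$.

**Theorem 4.1** *In cases (H) and (S), $f_n^*$ attains $M_n=\max\{a_n,b_nS_1,b_nS_2\}$. This error law is therefore optimal. In particular,*
$$\inf_{f_n}\sup_{f\in\mathcal F_n}\mathbf E_f\|f_n-f\|^q\sim\mathbf EM_n^q\qquad\text{for every }q>0.$$

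The next two theorems make the transition explicit.

**Theorem 4.2** *In case (H), where $\beta\to\infty$ and $\beta=o(\sqrt n)$, the following error laws are optimal.*

*(a) If $\beta=o(\sqrt{\log n})$, the constant $\sigma\Phi_n/\sqrt{\pi\beta}$.*

*(b) If $\beta/\sqrt{\log n}\to\gamma\in(0,\infty)$,*
$$\frac{\sigma\Phi_n}{\sqrt{\pi\beta}}\,\max\{1,\ \sqrt2\,\gamma S_1,\ \sqrt2\,\gamma S_2\}.$$

*(c) If $\beta/\sqrt{\log n}\to\infty$, the law $b_n\max\{S_1,S_2\}$. Here $b_n/a_n\to\infty$, and*
$$b_n\sim\sigma\sqrt{\frac{2\beta}\pi}\;n^{-\frac\beta{2\beta+1}}\quad\text{if }\beta=o(\tau_n),\qquad b_n\sim\frac{\sigma\beta}{\sqrt n}\quad\text{if }\tau_n=o(\beta).$$

**Theorem 4.3** *In case (S) the following error laws are optimal:*
$$\begin{cases}a_n,&1<p<2,\\[2pt] a_n\max\{1,\ S_1/\sqrt{2c},\ S_2/\sqrt{2c}\},&p=2,\\[2pt] \sigma\sqrt{2r_n\tau_n/(\pi n)}\,\max\{S_1,S_2\},&p>2.\end{cases}$$

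## 5 Proofs

From now on $r=r_n$ and $\tau=\tau_n$, and constants may depend on $L,\sigma,c,p$. We start with two preparations.

**Lemma 5.1** *In case (S) we have $r\to\infty$, $\log\tau\sim cpr^{p-1}$ and $\log n\sim2c(p-1)r^p$. The numbers*
$$\Gamma_l=\frac{e^{cl^p}}{\Phi_n\tau^l}$$
*satisfy $\Gamma_l\ge\Gamma_r=1$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$,*
$$\log\Gamma_l\ge c_\varepsilon(r^p+l^p)\qquad\text{whenever }|l-r|\ge\varepsilon r.$$

**Proof.** The relations $\Gamma_l\ge\Gamma_r=1$ restate the definition of $\tau$. The equality reads
$$(2r+1)\log\tau=2cr^p+\log(n/\log n).$$
The inequality for $l=r+1$ gives $\log\tau\le c((r+1)^p-r^p)$, so $r\to\infty$. The one for $l=r-1$ gives $\log\tau\ge c(r^p-(r-1)^p)$. Both asymptotic formulas follow.

With $x=l/r$ we now have
$$\log\Gamma_l=cr^p\big(x^p-1-(p+o(1))(x-1)\big),$$
where the $o(1)$ does not depend on $l$. By strict convexity, $(x^p-1-p(x-1))/(1+x^p)$ is bounded away from zero on $\{x\ge0:|x-1|\ge\varepsilon\}$. Since $|x-1|\le1+x^p$, the last claim follows. □

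In both cases, therefore, $r\to\infty$, $\log\tau=o(\log n)$ and $r(r+\tau)=o(n)$.

Second, for a smooth function $\varphi$ on an interval $I$,
$$\Big|\frac1n\sum_{i/n\in I}\varphi(\tfrac in)-\int_I\varphi\Big|\le\frac1n\Big(\int_I|\varphi'|+2\sup_I|\varphi|\Big).\tag{5.1}$$
Suppose that $g$ is an element of some $E_k(s)$, rescaled to $I$. Then (5.1) and Proposition 3.1(d) give, uniformly in $g$,
$$\frac1n\sum_{i/n\in I}g(\tfrac in)^2=\Big(1+O\Big(\frac{H_k(s)}{n|I|}\Big)\Big)\int_Ig^2.\tag{5.2}$$

### 5.1 Proof of Theorem 2.2

By passing to subsequences we may assume that $a_n/s_n\to a$ and $b_n/s_n\to b$. Fix $0<\varepsilon<\frac14$ and $t_1,\dots,t_d\ge0$. We construct a prior $f=f^{\rm end}+f^{\rm int}$ with independent summands, and bound its Bayes risk from below.

*The endpoints.* Let $k=r$ in case (H) and $k=\lfloor(1-\varepsilon)r\rfloor$ in case (S). In this subsection $E,H,K,Z,x_t$ refer to order $k$ and frequency $\tau$. For large $n$ we have $H\ge(1-2\varepsilon)H_r(\tau)$, because $\tau/r\to\infty$ in case (S).

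**Lemma 5.2** $\ \sup\{\|g\|_*:g\in E,\ \|g\|_2=1\}=o(\sqrt n)$.

**Proof.** By (3.1) and (3.3),
$$\|g^{(l)}\|\le\sqrt3\,\tau^{l+1/2}\qquad(k\le l<2k).\tag{5.3}$$
In case (H), the Hölder constant of $g^{(m)}$ is at most
$$(2\|g^{(m)}\|)^{1-\alpha}\|g^{(m+1)}\|^\alpha\le C\tau^{\beta+1/2}=C\sqrt{n/\log n}.\tag{5.4}$$
Also $\|g\|\le C\sqrt H=o(\sqrt n)$. This settles case (H).

In case (S), let $l<k$ and $x\in[0,1]$. Choose an interval $I\subset[0,1]$ of length $k/\tau$ containing $x$. Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $k-1$. Then
$$\|g-P\|_{L^2(I)}\le|I|^k\tau^k/k!\le e^k.$$
The Legendre expansion gives $\sup_I|P|\le k|I|^{-1/2}\|P\|_{L^2(I)}$. V. Markov's inequality gives $\sup_I|P^{(l)}|\le(2k^2/|I|)^l\sup_I|P|/l!$. Since $g^{(l)}(x)=P^{(l)}(x)$ and $k^l/l!\le e^k$, we obtain
$$\|g^{(l)}\|\le C^k\tau^{l+1/2}.\tag{5.5}$$
Now $g^{(2k)}$ belongs to $E$ and has $L^2$ norm at most $\tau^{2k}$. Hence (5.3) and (5.5) imply (5.5) for every $l\ge0$.

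Finally, $e^{-cl^p}\tau^{l+1/2}=\Gamma_l^{-1}\sqrt{n/\log n}$. For $k\le l<2k$ use (5.3) and $\Gamma_l\ge1$. All other $l$ satisfy $|l-r|\ge\varepsilon r$, so Lemma 5.1 gives $\Gamma_l\ge C^k$ for large $n$, and we use (5.5). Thus $\|g\|_*\le\sqrt{3n/\log n}$. □

Let $X=\{x_{t_i},1-x_{t_i}:i\le d\}$. Let $Z_0$ be the orthogonal projection of $Z$ onto the span of the functions $K(x,\cdot)$, $x\in X$. Then $Z_0=Z$ on $X$, and $\mathbf E\|Z_0\|_2^2\le2d$. Put
$$f^{\rm end}=\sigma(\varepsilon n)^{-1/2}Z_0.$$
By Lemma 5.2, $\|f^{\rm end}\|_*\to0$ in probability.

Given the data and $f^{\rm int}$, the function $f^{\rm end}$ is Gaussian. By (5.2), its covariance matrix in an orthonormal basis of the span is
$$\frac{\sigma^2}n\big((1+\varepsilon)\,\mathrm{Id}+o(1)\big)^{-1}\ge\frac{(1-\varepsilon)\sigma^2}n\,\mathrm{Id}.$$
Let $\mathbf P$ be the joint law of $f$ and the data. Anderson's inequality gives, for every estimator and every $t\ge0$,
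$$\mathbf P\{\|f_n-f\|>ts_n\}\ge\mathbf P\Big\{(1-2\varepsilon)\,b_nH^{-1/2}\max_X|Z|>ts_n\Big\}.\tag{5.6}$$

*The interior.* If $a=0$, take $f^{\rm int}=0$. Suppose that $a>0$. Since $a_n^2/b_n^2\le C(\log\tau)/r$, we then have $r=O(\log\tau)$, and in particular $\tau\to\infty$.

We use the classical cutoff obtained by infinite convolution [7, Section 1.3]. Let
$$\delta_i=\frac2{\varepsilon\tau}\min\{1,(2r/i)^2\},\qquad\delta=\sum_{i\ge1}\delta_i\le\frac{8r}{\varepsilon\tau}.$$
Convolve the indicator of $[-\delta/2,\delta/2]$ with the uniform densities on all the intervals $[-\delta_i/2,\delta_i/2]$. The result $\chi$ vanishes outside $[-\delta,\delta]$ and satisfies $0\le\chi\le\chi(0)=1$ and
$$|\chi^{(l)}|\le\prod_{i\le l}\frac2{\delta_i}=(\varepsilon\tau)^l\,\Omega_l.$$
Here $\Omega_l$ is nondecreasing, equals $1$ for $l\le2r$, and is at most $l^{2l}$ for $l>2r$. Put
$$\psi(x)=\chi(x)\,\frac{\sin((1-\varepsilon)\tau x)}{(1-\varepsilon)\tau x}.$$
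Then $\psi(0)=1$ and $\int\psi^2\le\pi/((1-\varepsilon)\tau)$. Leibniz's rule gives $|\psi^{(l)}|\le\tau^l\Omega_l$.

With independent uniform signs $\vartheta_j$, let
$$f^{\rm int}(x)=(1-\varepsilon)a_n\sum_{j=1}^{\lfloor1/(2\delta)\rfloor}\vartheta_j\,\psi\big(x-(2j-1)\delta\big).$$
The supports do not overlap, so $\|(f^{\rm int})^{(l)}\|\le a_n\tau^l\Omega_l$. In case (H), the interpolation used in (5.4) gives $\|f^{\rm int}\|_*\le3a_n/\Phi_n$. In case (S), Lemma 5.1 gives $\Omega_l\le\Gamma_l$ for all $l$ when $n$ is large, so $\|f^{\rm int}\|_*\le a_n/\Phi_n$. Both bounds tend to zero, since $\log\tau=o(\log n)$.

Given $f^{\rm end}$, the signs are observed in independent Gaussian shift experiments. Apply (5.1), noting that $\int|(\psi^2)'|\le4\delta\tau\le32r/\varepsilon$ and $r\tau=o(n)$. The squared signal-to-noise ratio for each sign is then at most
$$\frac{(1-\varepsilon)^2a_n^2}{\sigma^2}\Big(\frac{\pi n}{(1-\varepsilon)\tau}+\frac{Cr}\varepsilon\Big)=(1-\varepsilon+o(1))\,2\log\tau.$$
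Each sign therefore has Bayes error at least $\tau^{-1+\varepsilon-o(1)}$. There are $\tau^{1-o(1)}$ signs, so the probability of guessing them all is at most $\exp(-\tau^{\varepsilon-o(1)})$.

If $\|f_n-f\|<(1-\varepsilon)a_n$, all signs can be read off from $f_n-f^{\rm end}$ at the centres of the bumps. Hence, uniformly over estimators,
$$\mathbf P\{\|f_n-f\|\ge(1-\varepsilon)a_n\}\to1.\tag{5.7}$$

*Conclusion.* Let $G_1,G_2$ be independent copies of $G$, and put
$$Y=(1-2\varepsilon)\max\big\{a,\ b|G_1(t_i)|,\ b|G_2(t_i)|:i\le d\big\}.$$
For every sequence of estimators and every $t\ge0$,
$$\liminf_{n\to\infty}\mathbf P\{\|f_n-f\|>ts_n\}\ge\mathbf P\{Y>t\}.$$
For $t<(1-2\varepsilon)a$ this follows from (5.7). For the other $t$ it follows from (5.6) and Proposition 3.4(a).

The prior probability of $\mathcal F_n$ tends to one, so the inequality persists after conditioning on $f\in\mathcal F_n$. Integrating against $dw(t)$ and using Fatou's lemma gives
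$$\liminf_{n\to\infty}\,\inf_{f_n}\sup_{f\in\mathcal F_n}R(f_n,f)\ge\mathbf E\,w(Y).$$
Let $\varepsilon\downarrow0$, and let the points $t_i$ exhaust a dense subset of $[0,\infty)$. The right side increases to $\mathbf E\,w(\max\{a,bS_1,bS_2\})$, which is the limit of $\mathbf E\,w(M_n/s_n)$. □

### 5.2 Proof of Theorem 4.1

In this subsection $E,H,K,Z$ refer to order $\rho$ and frequency $\theta\ell$. We have $1\le\theta\ell\le\rho^2$, so $H\le C\rho^3$. If $\ell<1$, then also $\theta\ell\ge\rho^2/2$.

We first compare scales. By (3.2) and Proposition 3.1(b),
$$N_\rho(\theta)\le N_r(\theta)+1\le N_r(\tau)+2(\theta-\tau)+2=(1+o(1))N_r(\tau).$$
Thus $H_\rho(\theta)\le(1+o(1))H_r(\tau)$. If $\ell=1$, then $H/\ell=H_\rho(\theta)$. If $\ell<1$, both quantities are asymptotic to $2\rho\theta/\pi$. Using also $\tau\le CH_r(\tau)/r$, we get
$$\frac{\sigma^2H}{n\ell}\le(1+o(1))b_n^2,\qquad\frac{2\sigma^2\theta\log\theta}{\pi n}\le a_n^2+o(s_n^2).\tag{5.8}$$
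Since $b_n\to0$, the error term in (5.2) tends to zero uniformly over the windows.

We treat the bias and the stochastic term separately.

**Lemma 5.3** $\ \sup_{f\in\mathcal F_n}\|\mathbf E_ff_n^*-f\|=o(a_n)$.

**Proof.** In case (H) put $\Lambda=L$. In case (S) put $\Lambda=Le^{cr^p}$, $\alpha=1$ and $\beta=r$. In both cases $f^{(\rho-1)}$ is $\alpha$-Hölder with constant $\Lambda$, and $\Lambda\tau^{-\beta}=L\Phi_n$.

Rescaling a window to $[0,1]$ multiplies the Hölder constant by $\ell^\beta$. By Proposition 3.3, on each window $f$ lies within uniform distance $C\Lambda\rho^{3/2}\theta^{-\beta}$ of the space (4.1).

Least squares reproduces that space and contracts the empirical $L^2$ norm. By (5.2) and Proposition 3.1(d), it maps a function bounded by $1$ to a function bounded by $C\sqrt H\le C\rho^{3/2}$. The bias is therefore at most
$$C\rho^3(1+r^{-1/2})^{-r}\,\Phi_n.$$
In both cases $\log(n/\log n)\le(2r+3)\log\tau$, so $\Phi_n\le C\sqrt r\,a_n$. The lemma follows because $r\to\infty$. □

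The stochastic term $f_n^*-\mathbf E_ff_n^*$ does not depend on $f$. Let $Y_n^{\rm end}$ be the supremum of its absolute value where the first or the last fit is used. Let $Y_n^{\rm int}$ be the supremum elsewhere, with $Y_n^{\rm int}=0$ if $\ell=1$.

**Lemma 5.4**

*(a) $Y_n^{\rm end}$ is stochastically at most $b_nX_n$, where $X_n\to\max(S_1,S_2)$ in law and each moment of $X_n$ is bounded.*

*(b) $(Y_n^{\rm int}-a_n)_+/s_n\to0$ in $L^q$ for every $q<\infty$.*

**Proof.** On each rescaled window the stochastic term is a centred Gaussian element of $E$. By (5.2) its covariance is at most $\lambda^2\,\mathrm{Id}$, where $\lambda^2=(1+o(1))\sigma^2/(n\ell)$. By Anderson's inequality, its absolute supremum over any set is stochastically at most that of $\lambda Z$. By (5.8), $\lambda\sqrt H\le(1+o(1))b_n$.

If $\ell=1$, then $Y_n^{\rm end}$ is stochastically at most $\lambda\|Z\|$. If $\ell<1$, the first and last fits use disjoint observations. Then $Y_n^{\rm end}$ is stochastically at most the maximum of two independent copies of $\lambda\sup_{[0,3/4]}|Z|$. In either case Proposition 3.4(b) gives (a).

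For (b), let $\ell<1$. By Proposition 3.2(b), the variance of $Z$ on $[\frac14,\frac34]$ is at most $\nu^2=(1+o(1))\theta\ell/\pi$. Dudley's bound and (3.7) give
$$\mathbf E\sup_{[1/4,3/4]}|Z|\le C\nu\sqrt{\log\rho}.$$
There are fewer than $2/\ell\le\theta$ windows. Concentration and a union bound yield, for $y\ge0$,
$$\mathbf P\Big\{Y_n^{\rm int}>\lambda\nu\big(\sqrt{2\log\theta}+C\sqrt{\log\rho}+y\big)\Big\}\le e^{-y^2/2}.$$
Here $\lambda\nu\sim\sigma\sqrt{\theta/(\pi n)}=O(b_n/\sqrt r)$. By (5.8), $\lambda\nu\sqrt{2\log\theta}\le a_n+o(s_n)$. This proves (b). □

Lemmas 5.3 and 5.4(b) show that, for all $f\in\mathcal F_n$,
$$\|f_n^*-f\|\le\max(a_n,Y_n^{\rm end})+s_n\eta_n,$$
where $\eta_n$ does not depend on $f$ and tends to zero in every $L^q$. A loss function is continuous and of polynomial growth. So Lemma 5.4(a) and uniform integrability give
$$\sup_{f\in\mathcal F_n}R(f_n^*,f)\le\mathbf E\,w\big(\max(a_n,b_nX_n)/s_n\big)+o(1)=\mathbf E\,w(M_n/s_n)+o(1).$$
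Optimality follows from Theorem 2.2, and the statement on moments is the case $w(x)=x^q$. □

### 5.3 Proof of Theorems 4.2 and 4.3

Whenever $\tau/r\to\infty$, (3.2) gives
$$b_n^2\sim\frac{2\sigma^2r\tau}{\pi n},\qquad\frac{b_n^2}{a_n^2}\sim\frac r{\log\tau}.\tag{5.9}$$
Without that assumption we still have $b_n^2/a_n^2\ge r/(C\log\tau)$.

In case (H), $\log\tau\sim\log n/(2\beta)$. Thus
$$a_n\sim\frac{\sigma\Phi_n}{\sqrt{\pi\beta}},\qquad\frac r{\log\tau}\sim\frac{2\beta^2}{\log n}.$$
In parts (a) and (b) of Theorem 4.2 we have $\tau/r\to\infty$, so $b_n/a_n$ tends to $0$ and to $\sqrt2\,\gamma$ respectively. In part (c), $b_n/a_n\to\infty$ and $\tau\sim n^{1/(2\beta+1)}$. The two formulas for $b_n$ follow from (5.9) and from $H_r(\tau)=r^2$ for $\tau<r/e$.

In case (S), Lemma 5.1 and (5.9) give $b_n^2/a_n^2\sim r^{2-p}/(cp)$.

In each instance the difference between the stated law and $M_n$, divided by $s_n$, tends to zero in every $L^q$. Both theorems now follow from Theorem 4.1. □

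It remains to justify the remark in Section 2. Suppose that $\beta/\sqrt n$ stays away from zero along a subsequence, and put $k=\min(m,\lfloor\sqrt n\rfloor)$. With $u_j$ the normalized Legendre polynomials, let
$$P=k^{-2}\sum_{j<k}u_j(0)\,u_j.$$
Then $\|P\|=P(0)=1$, $\|P\|_2=1/k$ and $P^{(m)}=0$, so $\pm LP$ belong to the Hölder class. Applying (5.2) to $E_k(1)$ gives $\sum_iP(i/n)^2=O(1)$. The two functions $\pm LP$ are thus at uniform distance $2L$, while the Kullback–Leibler divergence between their laws stays bounded. No estimator is uniformly consistent.
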